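# Learning Halfspaces without Coordinates: A Polynomial Time Algorithm for Every Maximum Class

Claude

*Autonomous unpublished manuscript*

## Abstract

Diakonikolas, Tzamos, and Kane used Forster transforms to learn halfspaces with a number of arithmetic operations that does not depend on the size of the input numbers. We ask whether the numbers are needed at all, and show that they are not. Our main result is that *every* maximum class of VC dimension $d$ is PAC learnable in time polynomial in $d$, given only an oracle that returns the forbidden labeling of any $d+1$ points. As a consequence, halfspaces are learnable in polynomial time from orientation tests alone. So are the topes of every oriented matroid, although no polynomial time algorithm is known for finding a tope consistent with a sample. The key ingredient is a pivoting algorithm that decides whether a uniformly random labeling belongs to a maximum class in $O(d^2)$ expected pivots. We also prove two unconditional exponential lower bounds: the theorem extends neither to arbitrary VC classes nor to random classification noise.

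## 1 Introduction

### 1.1 Forster Transforms and Halfspace Learning

A *halfspace* is a function $x\mapsto\mathrm{sign}(w\cdot x-t)$ on $\mathbb R^d$. In distribution-free PAC learning, an algorithm receives independent examples $(x,c(x))$, where $x$ has an arbitrary distribution and $c$ is an unknown member of a class $\mathcal C$. With probability $1-\delta$, it must output a hypothesis $h$ with $\Pr[h(x)\ne c(x)]\le\epsilon$. The hypothesis need not lie in $\mathcal C$.

Diakonikolas, Tzamos, and Kane [DTK23] gave the first strongly polynomial learner for halfspaces. It applies a Forster transform to give many points a large margin, and then runs a variant of the perceptron. Their approach also tolerates random and Massart label noise. Faster Forster algorithms followed [DR24], and linear programming itself has since been solved in strongly polynomial time by OpenAI (see [LTF26], which improves the running time).

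**Order Types.** All of these algorithms compute with magnitudes, such as norms, leverage scores, or sizes of minors. The learning problem does not involve magnitudes. The labelings that halfspaces induce on a spanning point set are determined by its *order type*, that is, by the outcomes of the *orientation tests*
$$\chi(z_1,\dots,z_{d+1})=\mathrm{sign}\det\begin{pmatrix}z_1&\cdots&z_{d+1}\\1&\cdots&1\end{pmatrix}\in\{0,\pm1\}.$$
The result of [DTK23] removes the numbers from the running time. It is natural to try to remove them from the algorithm:

> *Can halfspaces be PAC learned in polynomial time from orientation tests alone?*

### 1.2 Maximum Classes and Oriented Matroids

Orientation tests tell us which labelings of a smallest non-shattered set are impossible. In this form, the question makes sense far beyond halfspaces. Write $\Phi_d(n)=\sum_{i\le d}\binom ni$. By the Sauer–Shelah lemma, a class of VC dimension $d$ induces at most $\Phi_d(n)$ labelings on $n$ points.

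**Definition 1.1 (Maximum Class).** A class $\mathcal C\subseteq\{\pm1\}^X$ is *maximum of dimension $d\ge1$* if it induces exactly $\Phi_d(|E|)$ labelings on every finite $E\subseteq X$. Each set $S$ of $d+1$ points then has exactly one labeling $F_S$ that $\mathcal C$ does not induce, called its *forbidden labeling*. The *oracle for $\mathcal C$* maps $S$ to $F_S$.

Our algorithms know $d$. They can store points, test them for equality, and pass them to the oracle, each at unit cost. They have no other access to the points or to the class.

The cells of a generic hyperplane arrangement form a maximum class, and so do those of a generic arrangement of *pseudo*-hyperplanes [GW94]. The latter are described by *oriented matroids*, whose *chirotope* abstracts the orientation test and whose *topes* abstract halfspaces. Most oriented matroids do not come from real point sets [BLSWZ99]. Maximum classes can be very far from linear: there are such classes of dimension $2$ on $n$ points whose representation by halfspaces requires dimension $n^{\Omega(1)}$ [AMY16].

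**Efficient Learnability.** The usual way to learn is to find a concept consistent with the sample. With orientation tests, the best algorithms that we know for this task take subexponential time in $d$, even for real halfspaces [Kal92, MSW96]. For general oriented matroids and maximum classes, the bounds we know are exponential in $d$, both for consistency and for learning.

### 1.3 Our Results

Our main result gives one polynomial time learner for all maximum classes.

**Theorem 1.2 (Learning Maximum Classes).** *There is a randomized algorithm that, given the oracle for any maximum class of dimension $d$, PAC learns the class under every distribution. It draws $O\big(d^2\log^2(2d/\epsilon)\log(2/\delta)/\epsilon\big)$ examples. Training and each evaluation of the hypothesis take $\mathrm{poly}(d,1/\epsilon,\log(1/\delta))$ time and oracle calls.*

The same method answers the question of Section 1.1, with no general position assumption.

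**Theorem 1.3 (Learning from Orientation Tests).** *The topes of any loopless oriented matroid of rank $d+1$ are PAC learnable within the bounds of Theorem 1.2, given one basis and an oracle for the chirotope. In particular, halfspaces in $\mathbb R^d$ are learnable in polynomial time by an algorithm that accesses points only through orientation tests among the examples, the point to be classified, and $0,e_1,\dots,e_d$.*

Determinants can be computed in strongly polynomial time, so Theorem 1.3 contains the noiseless learning theorem of [DTK23]. For real halfspaces with known coordinates, linear programming needs fewer examples than our learner. What we gain is the weaker access model and the much larger family of classes.

Both theorems rest on an average-case algorithm for the consistency problem.

**Theorem 1.4 (Deciding Random Labelings).** *There is a deterministic algorithm that, given the oracle for a maximum class $\mathcal C\subseteq\{\pm1\}^n$ of dimension $d<n$ and a vector $y\in\{\pm1\}^n$, either certifies that $y\in\mathcal C$ or finds $S$ with $y|_S=F_S$. It makes $O(n)$ oracle calls per pivot and $O(n)$ further calls. For every such $\mathcal C$ and uniformly random $y$, the expected number of pivots is at most $2(d+1)(d+2)$.*

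Finally, we show that two natural strengthenings of Theorem 1.2 are false.

**Theorem 1.5 (Lower Bounds).** *Consider a learner that achieves $\epsilon=\delta=1/10$ under the uniform distribution on $4^{d+2}$ points. Suppose it uses at most $q$ examples and oracle calls in total, counting one evaluation of its hypothesis.*

*(a) If it works for every class of VC dimension at most $d$, with any oracle that returns some missing labeling of each $(d+1)$-set, then $q\ge 2^d/10$.*

*(b) If it works for every maximum class of dimension $d$ when each training label is flipped independently with probability $\eta\in(0,1/2)$, then $q\ge e^{\eta d}/10$.*

The two learning theorems of [DTK23] thus behave differently. The noiseless one holds for every maximum class, and the noise-tolerant one does not.

### 1.4 Our Techniques

**Random Labels Suffice.** We never solve the consistency problem on the true labels. By a theorem of Vadhan [Vad17], improper learning reduces to distinguishing realizable labels from uniformly random ones. It is therefore enough to find a forbidden labeling quickly inside a *random* labeling of $O(d)$ arbitrary points.

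For halfspaces, this is a linear program with arbitrary coefficients and randomly directed inequalities. That is exactly the model in which the simplex method is known to need only quadratically many pivots [AM85, Tod86, AKS87]. We have not found this connection in the literature.

**Pivoting without Geometry.** A maximum class has no objective function, no ratio test, and no convexity. What remains of the lines of an arrangement is a family of *trees*, one for each set of $d-1$ points. There is also a dual family, with one tree for each set of $d+2$ points.

Two distinguished points select a short path in each tree. We show that the edges of the primal and dual paths cancel in pairs. The cancellation defines a reversible pivot rule, which must terminate. A set can be visited only if its short path passes through the given labeling, and counting these events bounds the expected number of pivots.

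**Lower Bounds.** We embed the flats of any matroid in a maximum class. Applied to a matroid with one hidden hyperplane, this gives an oracle that reveals nothing until it is shown $d$ truly positive points. Noise makes such a set exponentially hard to find.

### 1.5 Related Work

**Average-Case Linear Programming.** Theorem 1.4 extends the quadratic bounds of [AM85, Tod86, AKS87] from real matrices to maximum classes. Adding constraints one at a time, and counting vertices on parametric paths over all sign choices, are ideas we take from [AKS87]. That analysis was transferred to tropical linear programs in [ABG14]. Todd [Tod84] developed complementary pivoting in oriented matroids, so that case of Theorem 1.4 may be familiar to specialists, although we know of no statement of it.

**Learning by Refutation.** The reduction from learning to refutation is due to Vadhan [Vad17]; see also [KL18]. Daskalakis and Golowich [DG24] learn from an oracle that decides the consistency of entire samples. We do not know how to implement such an oracle efficiently in our setting. Section 4 gives a self-contained version of Vadhan's reduction. It combines partial classifiers, as in [DTK23], with the compression argument of [LW86].

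**Maximum Classes.** Forbidden labelings were introduced by Floyd [Flo89] and underlie the compression schemes of [FW95]; see [CCMW22] for unlabeled schemes. These constructions are not known to run in time polynomial in $d$. A *computable* map from $(d+1)$-sets to missing labelings, for some $d$, characterizes computable PAC learning [Ste22, DKRS23]. Theorems 1.2 and 1.5(a) show that, in the oracle model, such a map yields a polynomial time learner for maximum classes but not in general. Our matroid construction is similar in spirit to the embeddings of intersection-closed classes in [RR22].

### 1.6 Organization

Section 2 records the facts we need about maximum classes. Section 3 proves Theorem 1.4. Sections 4, 5, and 6 prove Theorems 1.2, 1.3, and 1.5. Section 7 lists open problems.

## 2 Preliminaries

**Basic Notation.** We write $[a,b]=\{a,\dots,b\}$ and $[n]=[1,n]$. We abbreviate $K\cup\{x\}$ and $K\setminus\{x\}$ by $K+x$ and $K-x$. We view $\{\pm1\}^E$ as the hypercube graph. An edge has *direction* $x$ if its endpoints differ in coordinate $x$, and it is specified by its direction and its other coordinates.

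**Basic Fact.** For a maximum class of dimension $d$ and a set $B$ of $d$ points, define
$$\tau_B(x)=-F_{B+x}(x)\qquad(x\notin B).\tag{1}$$
In a hyperplane arrangement, $\tau_B$ is the sign vector of the vertex where the hyperplanes in $B$ meet. Each value of $\tau_B$ costs one oracle call.

**Fact 2.1.** *Let $\mathcal C$ be a class of VC dimension at most $d$ on a finite set $E$, with $|E|>d$ and $|\mathcal C|=\Phi_d(|E|)$. Then $\mathcal C$ is maximum, and the following hold.*

*(a) If $|B|=d$, then every labeling that equals $\tau_B$ outside $B$ belongs to $\mathcal C$.*

*(b) If $|A|=d-1$, then the labelings of $E\setminus A$ all of whose extensions lie in $\mathcal C$ induce a tree $\mathcal T_A$. It has exactly one edge in each direction $x\in E\setminus A$, and the other coordinates of that edge are $\tau_{A+x}$.*

*(c) If $|U|=d+2$, then the labelings of $U$ that $\mathcal C$ does not induce form a tree $\mathcal T^*_U$. It has exactly one edge in each direction $x\in U$, and the other coordinates of that edge are $F_{U-x}$.*

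These properties are standard [GW94, FW95]. Appendix A contains a short proof.

## 3 Deciding Random Labelings: Proof of Theorem 1.4

Fix a maximum class $\mathcal C\subseteq\{\pm1\}^n$ of dimension $d<n$ and a labeling $y$.

### 3.1 Certificates and Tracks

A *window* is an interval $W=[a,b]$ with $1\le a\le d+1\le b\le n$. The algorithm grows a window while maintaining a certificate for it.

**Definition 3.1 (Certificate).** Let $W=[a,b]$ be a window, and let $B$ be a $d$-set with $[1,a-1]\subseteq B\subseteq[1,b]$.

- $B$ is a *positive certificate* for $W$ if $a\notin B$, $y=\tau_B$ on $W\setminus B$, and $y=F_{B+a}$ on $W\cap B$.
- $B$ is a *negative certificate* for $W$ if $b\notin B$, $y=\tau_B$ on $W\setminus(B+b)$, and $y=F_{B+b}$ on $W\cap(B+b)$.

A positive certificate with $b=n$ proves that $y\in\mathcal C$, by Fact 2.1(a). A negative certificate with $a=1$ shows that $y$ contains $F_{B+b}$. By (1), the set $[d]$ is a certificate for the window $\{d+1\}$. It is positive if $y_{d+1}=\tau_{[d]}(d+1)$ and negative otherwise.

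**Nodes and Their Tracks.** Fix a window $[a,b]$ with $a<b$, and let $I=[a+1,b-1]$ be its interior. A *node* is a set $K$ of size $d-1$ or $d$ with
$$[1,a-1]\subseteq K\subseteq[1,a-1]\cup I.$$
We call it *small* or *large* accordingly. To each node we attach a directed path $P_K$ in $\{\pm1\}^I$, called its *track*, and a pair of signs $s(K)$. Neither depends on $y$.

- For a small node $A$, take the path in $\mathcal T_A$ from the edge of direction $a$ to the edge of direction $b$, excluding these two edges. Restrict its vertices to $I\setminus A$, dropping the steps that become trivial. Fill in the coordinates in $I\cap A$ with $F_{A+a+b}$. Coordinates $a$ and $b$ are constant along the path in $\mathcal T_A$, and $s(A)$ is the pair of their values.
- For a large node $B$, take the path in $\mathcal T^*_{B+a+b}$ from the edge of direction $b$ to the edge of direction $a$, excluding these two edges. Restrict its vertices to $I\cap B$, again dropping trivial steps. Fill in the coordinates in $I\setminus B$ with $\tau_B$. Set $s(B)=(\tau_B(a),\tau_B(b))$.

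A track may be a single vertex, and it uses each direction at most once. Fact 2.1 gives the following table. Each vertex is described by its values on $I\cap K$, followed by its values on $I\setminus K$.

| Node $K$ | First vertex of $P_K$ | Last vertex of $P_K$ | $s(K)$ |
|---|---|---|---|
| small, $A$ | $F_{A+a+b}$ ; $\tau_{A+a}$ | $F_{A+a+b}$ ; $\tau_{A+b}$ | $(\tau_{A+b}(a),\ \tau_{A+a}(b))$ |
| large, $B$ | $F_{B+a}$ ; $\tau_B$ | $F_{B+b}$ ; $\tau_B$ | $(\tau_B(a),\ \tau_B(b))$ |

### 3.2 Algorithm Pseudocode

**Algorithm 1: Decide$(y)$**

1. Set $a=b=d+1$ and $B=[d]$, and record whether $B$ is positive or negative.
2. If $B$ is positive and $b=n$, or negative and $a=1$, return $B$ and $b$.
3. Enlarge the window according to the type of $B$.
   - *Positive:* increase $b$ by one. If $y_b=\tau_B(b)$, go to Step 2. Otherwise set $K=B$.
   - *Negative:* decrease $a$ by one. If $y_a=F_{B+b}(a)$, go to Step 2. Otherwise set $K=B-a$.
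4. While $P_K$ has an edge leaving $y|_I$, let $x$ be its direction and replace $K$ by $K\triangle\{x\}$. Each replacement is a *pivot*.
5. If $K$ is large, set $B=K$ and record it as negative. If $K$ is small, set $B=K+b$ and record it as positive. Go to Step 2.

### 3.3 Analysis of Algorithm 1

The following lemma takes the place of convexity.

**Lemma 3.2 (Edges Cancel in Pairs).** *Let $A$ be a small node, let $x\in I\setminus A$, and let $B=A+x$. Then $P_A$ has an edge of direction $x$ if and only if $P_B$ does. In that case, the two tracks traverse the same edge of $\{\pm1\}^I$ in opposite directions, and $s(A)=s(B)$.*

*Proof.* Along $P_B$, coordinate $x$ starts at $F_{B+a}(x)$ and ends at $F_{B+b}(x)$. Along $P_A$, by (1), it starts at $\tau_{A+a}(x)=-F_{B+a}(x)$ and ends at $\tau_{A+b}(x)=-F_{B+b}(x)$. So it changes on both tracks or on neither, and if it changes, it does so in opposite directions.

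Suppose it changes. By Fact 2.1(b), the edge of $P_A$ has coordinates $\tau_{A+x}=\tau_B$ on $I\setminus B$. By construction, it has coordinates $F_{A+a+b}$ on $I\cap A$. By Fact 2.1(c), the edge of $P_B$ has coordinates $F_{(B+a+b)-x}=F_{A+a+b}$ on $I\cap A$. By construction, it has coordinates $\tau_B$ on $I\setminus B$. Hence the edges coincide.

Finally, the edge of direction $x$ in $\mathcal T_A$ lies on the path that defines $P_A$, so its coordinates $a,b$ equal $s(A)$. By Fact 2.1(b), they also equal $(\tau_B(a),\tau_B(b))=s(B)$. ∎

Call a node $K$ *active* if $y|_I$ is a vertex of $P_K$.

**Proposition 3.3.** *Whenever Algorithm 1 reaches Step 2, the set $B$ is a certificate of the recorded type for the current window. Each execution of Step 4 visits only active nodes, and visits none twice.*

*Proof.* The first claim holds initially. If the test in Step 3 succeeds, then $B$ is a certificate of the same type for the enlarged window, directly from Definition 3.1. Suppose that the test fails, and let $[a,b]$ be the enlarged window.

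*Start of the walk.* We claim that $y|_I$ is the first vertex of $P_K$ and that
$$s(K)=(y_a,-y_b).\tag{2}$$
If $B$ was positive for $[a,b-1]$, then $K=B$ is a large node. We have $y=F_{B+a}$ on $I\cap B$ and $y=\tau_B$ on $I\setminus B$. Also $\tau_B(a)=y_a$, and the failed test gives $\tau_B(b)=-y_b$.

If $B$ was negative for $[a+1,b]$, then $K=B-a$ is a small node. We have $y=F_{K+a+b}$ on $I\cap K$ and $y=\tau_{K+a}$ on $I\setminus K$. By (1), $s(K)=(-F_{B+b}(a),-F_{B+b}(b))$. The first entry is $y_a$ by the failed test, and the second is $-y_b$ because $B$ was negative. This proves the claim.

*The walk.* Suppose that $P_K$ leaves $y|_I$ in direction $x$, and let $K'=K\triangle\{x\}$. This is a node. By Lemma 3.2, $P_{K'}$ *enters* $y|_I$ in direction $x$, and $s(K')=s(K)$. Thus $K'$ is active and satisfies (2).

A track enters a vertex at most once, so $K'$ determines $x$ and hence $K$. The starting node has no predecessor, because its track begins at $y|_I$. Therefore no node is repeated. The walk ends at a node $K$ that satisfies (2) and has $y|_I$ as the last vertex of its track.

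*End of the walk.* If $K$ is large, then $y=F_{K+b}$ on $I\cap K$ and $y=\tau_K$ on $I\setminus K$. Equation (2) gives $y_a=\tau_K(a)$ and $y_b=-\tau_K(b)=F_{K+b}(b)$. So $K$ is a negative certificate for $[a,b]$.

If $K$ is small, put $B'=K+b$. Then $y=F_{B'+a}$ on $I\cap K$ and $y=\tau_{B'}$ on $I\setminus K$. Equation (2) gives $y_a=\tau_{B'}(a)$ and $y_b=-\tau_{K+a}(b)=F_{B'+a}(b)$. So $B'$ is a positive certificate for $[a,b]$. ∎

The window grows at every execution of Step 3. Hence the algorithm terminates with a correct answer on every input.

**Implementing a Pivot.** The directions that $P_K$ uses after $y|_I$ are those in which $y|_I$ differs from the last vertex. They can be listed with $O(n)$ oracle calls. Of two such directions $x,x'$, the direction $x$ comes first exactly when coordinate $x'$ of its edge equals $y_{x'}$. That coordinate is $\tau_{K+x}(x')$ for small $K$ and $F_{(K+a+b)-x}(x')$ for large $K$. Each comparison therefore costs one call, and $O(n)$ calls find the next direction.

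**Bounding the Number of Pivots.** Let $y$ be uniformly random. Each window is processed at most once. By Proposition 3.3, the number of pivots is at most the number of active nodes, summed over all windows with $a<b$.

A window is determined by $j=d-a+1\in[0,d]$ and $\ell=|I|\ge0$. It has $\binom\ell j$ large nodes, whose tracks have at most $j+1$ vertices each. It has $\binom{\ell}{j-1}$ small nodes, whose tracks have at most $\ell-j+2$ vertices each. The tracks do not depend on $y$, so the expected number of active nodes is at most
$$2^{-\ell}\left[(j+1)\binom\ell j+(\ell-j+2)\binom\ell{j-1}\right]=2^{-\ell}\left[(2j+1)\binom\ell j+\binom\ell{j-1}\right].$$
Since $\sum_{\ell\ge0}\binom\ell i2^{-\ell}=2$ for every $i\ge0$, the sum over all windows is at most
$$\sum_{j=0}^d(4j+4)=2(d+1)(d+2).$$
This completes the proof of Theorem 1.4. ∎

## 4 PAC Learning Maximum Classes: Proof of Theorem 1.2

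### 4.1 Refuting Random Labels

**Definition 4.1 (Refuter).** An *$m$-refuter* for $\mathcal C$ is a deterministic algorithm that reads $m$ labeled points and may *reject* them, subject to two conditions.

1. It never rejects labels that come from a concept in $\mathcal C$.
2. For every sequence of $m$ points, possibly with repetitions, it rejects independent uniform labels with probability at least $1/2$.

**Lemma 4.2.** *Every maximum class of dimension $d$ has a $(4d+4)$-refuter that uses $\mathrm{poly}(d)$ time and oracle calls.*

*Proof.* If some point is repeated, reject exactly when two copies of a point have different labels. Otherwise, run Algorithm 1 on the restriction of the class to the given points, allowing $8(d+1)(d+2)$ pivots. Reject if it finds a forbidden labeling.

Condition 1 is clear, as is Condition 2 when a point is repeated. For distinct points, the pivot limit is exceeded with probability at most $1/4$, by Markov's inequality. A random labeling lies in the class with probability $\Pr[\mathrm{Bin}(4d+4,1/2)\le d]$. By Chebyshev's inequality, this is at most $(d+1)/(d+2)^2\le1/4$. In all other cases we reject. ∎

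Theorem 1.2 follows from Lemma 4.2 and the next proposition.

**Proposition 4.3.** *A class with an $m$-refuter is PAC learnable from $O(m^2\log^2(2m/\epsilon)\log(2/\delta)/\epsilon)$ examples. Training and evaluation use $\mathrm{poly}(m,1/\epsilon,\log(1/\delta))$ operations and calls to the refuter.*

### 4.2 Completing a Partial Labeling

Let $N$ be even and let $x_1,\dots,x_N$ have labels $c_i=c(x_i)$, where $c\in\mathcal C$. We are given $c_i$ only for $i$ in a set $L\subseteq[N]$, and we want to predict the rest.

Let $H\subseteq[N]$ be nonempty, and let $\sigma$ be a sequence of at most $m$ pairs $(i,v)\in[N]\times\{\pm1\}$. Extend $\sigma$ to length $m$ by independent uniform pairs from $H\times\{\pm1\}$. Let $p_H(\sigma)$ be the probability that the refuter rejects the corresponding labeled points $(x_i,v)$. Set
$$\gamma=\frac1{8m},\qquad\theta_t=\frac12-3\gamma t,\qquad R=\lceil 8m\ln N\rceil+1.$$
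The algorithm uses independent random strings $\omega_{u,t}$, for $1\le u\le R$ and $0\le t<m$.

**Algorithm 2: Complete$(x_1,\dots,x_N,\ (c_i)_{i\in L})$**

Set $H=[N]$. For $u=1,\dots,R$, as long as $H\ne\emptyset$, perform the following round.

1. Let $\sigma$ be the empty sequence.
2. Let $t=|\sigma|$. For every $z\in H\times\{\pm1\}$, estimate $p_H(\sigma,z)$ from $\lceil\ln(4mRN^2)/(2\gamma^2)\rceil$ trials, using $\omega_{u,t}$. Let $G$ be the set of $z$ whose estimate is at least $\theta_t-2\gamma$.
3. If $G$ contains a pair $(i,c_i)$ with $i\in L$, append the first such pair to $\sigma$. In that case, abort if $|\sigma|=m$, and otherwise go to Step 2.
4. For each $i$ such that $(i,v)\in G$ for some $v$, predict $\hat c_i=-v$ and remove $i$ from $H$. If both values of $v$ qualify, predict $+1$.

Abort if $H$ is nonempty after the last round. On aborting, predict $+1$ everywhere.

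**Lemma 4.4.** *Algorithm 2 aborts with probability at most $1/N$. If it does not abort, then $\hat c_i=c_i$ for all $i\in L$.*

*Proof.* When Step 4 is reached, $G$ contains no pair $(i,c_i)$ with $i\in L$. This gives the second claim.

There are at most $2NmR$ estimates, and each $\omega_{u,t}$ is independent of everything that precedes its use. By Hoeffding's inequality, with probability at least $1-1/N$ all estimates are accurate to within $\gamma$. Assume that they are.

Then $p_H(\sigma)\ge\theta_{|\sigma|}$ throughout each round. For the empty sequence, this is Condition 2 of Definition 4.1. For an appended pair $z\in G$, we have $p_H(\sigma,z)\ge\theta_t-3\gamma=\theta_{t+1}$. All labels in $\sigma$ are correct, so $|\sigma|=m$ would imply $p_H(\sigma)=0$ by Condition 1. Since $\theta_m=1/8$, Step 3 never aborts.

Now consider Step 4, and let $g=|G|/(2|H|)$. The average of $p_H(\sigma,z)$ over $z$ is $p_H(\sigma)\ge\theta_t$. Every $z\notin G$ has $p_H(\sigma,z)\le\theta_t-\gamma$, and $\theta_t-\gamma\ge0$. Hence $\theta_t\le g+\theta_t-\gamma$, that is, $g\ge\gamma$. The round therefore removes at least $|G|/2\ge\gamma|H|$ indices. As $N(1-\gamma)^R<1$, the set $H$ becomes empty. ∎

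**Lemma 4.5.** *If $L$ is a uniformly random subset of size $N/2$, then the expected number of wrong predictions is $O(m^2\log^2N)$.*

*Proof.* Fix the points, the target, and the random strings. The predictions made in round $u$ are determined by $u$, by $H$, and by the final sequence $\sigma$ of that round. Thus, in a run that does not abort, $\hat c$ is determined by the list of final sequences. Their labels are correct, so the list is determined by its indices. As $L$ varies, there are at most $(N+1)^{mR}$ such outputs.

Let $k=\lceil mR\log_2(N+1)+\log_2N\rceil$. A fixed output with at least $k$ errors is correct on all of $L$ with probability at most $2^{-k}$. By Lemma 4.4 and a union bound, the probability of finishing without aborting and with at least $k$ errors is at most $1/N$. Including aborted runs, the expected number of errors is at most $k+2$. ∎

*Proof of Proposition 4.3.* Choose $L$ as in Lemma 4.5, a uniform index $i^*\notin L$, and the random strings. Fill the positions other than $i^*$ with $N-1$ examples. The hypothesis $h$ stores these data. To compute $h(x)$, it sets $x_{i^*}=x$, runs Algorithm 2, and returns $\hat c_{i^*}$.

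When $x$ is a fresh random point, the $N$ points are i.i.d. and independent of $L$, $i^*$, and the random strings. Given the points and $L$, the run does not depend on $i^*$. So the expected error of $h$ is the expected fraction of errors outside $L$, which is $O(m^2\log^2N/N)$. This is at most $\epsilon/8$ for some $N=O(m^2\log^2(2m/\epsilon)/\epsilon)$.

Build $\lceil\log_2(2/\delta)\rceil$ independent hypotheses. By Markov's inequality, one of them has error at most $\epsilon/4$, except with probability $\delta/2$. Return the one that does best on $O(\log(2/\delta)/\epsilon)$ fresh examples. By multiplicative Chernoff bounds, its error is at most $\epsilon$, except with further probability $\delta/2$. ∎

## 5 Oriented Matroids and Halfspaces: Proof of Theorem 1.3

By Proposition 4.3, it suffices to construct a refuter. We perturb the input points symbolically into general position, where the topes give a maximum class.

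### 5.1 Background

An oriented matroid of rank $r=d+1$ on a finite set $E$ is given by its chirotope, an alternating map $\chi:E^r\to\{0,\pm1\}$. The sets on which $\chi$ is nonzero are the bases of a matroid, which we assume has no loops.

The *cocircuits* are the nonzero vectors $\pm\chi(\cdot,z_2,\dots,z_r)$. The *composition* of a list of sign vectors takes, in each coordinate, the first nonzero entry, if there is one. The *topes* are the compositions of cocircuits that have no zero entry. We use the following standard facts [BLSWZ99, Sections 3.5, 3.7, 4.6, and 7.2].

- **(O1)** Every tope $T$ is a composition of cocircuits $Y$ with $Y(e)\in\{0,T(e)\}$ for all $e$. The topes of a restriction are the restrictions of the topes.
- **(O2)** For any list $a_1,\dots,a_k$ of elements, $\chi$ extends to a chirotope on $E+p$ in which, for $z_2,\dots,z_r\in E$, the value $\chi(p,z_2,\dots,z_r)$ is the first nonzero value among the $\chi(a_i,z_2,\dots,z_r)$, or zero if there is none. This is the *lexicographic extension* by the list.
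- **(O3)** Suppose every $r$-set is a basis. Then there are $2\Phi_{r-1}(|E|-1)$ topes. On distinct elements $z_0,\dots,z_r$, the topes induce all labelings except $\pm Z$, where $Z(z_i)=(-1)^i\chi(z_0,\dots,z_{i-1},z_{i+1},\dots,z_r)$.

Let $b_1,\dots,b_r$ be the given basis. We allow an infinite domain, provided that $\chi$ is such a chirotope on every finite set containing this basis. A tope is then a function whose restrictions to these sets are topes.

Halfspaces in $\mathbb R^d$ are an example, with the orientation test as $\chi$ and $0,e_1,\dots,e_d$ as the basis. Indeed, on a finite set we can shift the threshold so that no point lies on the boundary and no label changes.

### 5.2 The Refuter

Let $m=4r$, and let $x_0,\dots,x_m$ be the input points. Let $E$ consist of these points and the basis. Add new elements $p_0,\dots,p_m$ in this order, where $p_i$ is the lexicographic extension by $\Lambda_i=(x_i,b_1,\dots,b_r)$.

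**Lemma 5.1.** *Any $r$ of the elements $p_i$ form a basis, and their chirotope value can be computed with $O(r^3)$ calls to the original chirotope. Every tope $T$ on $E$ extends to a tope with $T(p_i)=T(x_i)$ for all $i$.*

*Proof.* The list $\Lambda_i$ contains a basis. So by (O2), $p_i$ forms a basis with any $r-1$ independent earlier elements. It can therefore be added to any independent set of fewer than $r$ earlier elements. By induction, a set of at most $r$ elements is independent exactly when its part in $E$ is. In particular, any $r$ of the $p_i$ form a basis.

Let $i_1>\dots>i_r$. Apply (O2) to replace $p_{i_1}$, then $p_{i_2}$, and so on. By the previous paragraph,
$$\chi(p_{i_1},\dots,p_{i_r})=\chi(a_1,\dots,a_r),$$
where $a_k$ is the first element of $\Lambda_{i_k}$ outside the span of $a_1,\dots,a_{k-1}$.

To find $a_k$, maintain a basis $D\subseteq E$ containing $a_1,\dots,a_{k-1}$, starting from the given one. An element lies outside their span exactly when substituting it for some member of $D\setminus\{a_1,\dots,a_{k-1}\}$ gives a basis. This takes $O(r)$ calls for each of $O(r^2)$ candidates.

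For the last claim, we extend $T$ one element at a time. Write $T$ as a composition as in (O1). The order of these cocircuits does not matter, so we may start with one that is nonzero at $x_i$. Each cocircuit $\pm\chi(\cdot,z_2,\dots,z_r)$ extends to $p_i$ by the same formula. By (O2), the first one takes the value $T(x_i)$ there. The composition of the extended cocircuits is the required tope. ∎

Consider the class
$$\mathcal C'=\big\{(T(p_0)T(p_i))_{i\in[m]}\ :\ T\text{ is a tope}\big\}.$$
Topes come in opposite pairs. By (O1) and (O3), $\mathcal C'$ has $\Phi_{r-1}(m)$ members. On each $r$-set $S\subseteq[m]$, it misses the labeling $(Z(p_0)Z(p_i))_{i\in S}$, where $Z$ is given by (O3) for $p_0$ and $(p_i)_{i\in S}$. By Fact 2.1, $\mathcal C'$ is maximum of dimension $r-1=d$. Lemma 5.1 implements its oracle in polynomial time.

Given labels $y_0,\dots,y_m$, apply the refuter of Lemma 4.2 for $\mathcal C'$ to $(y_0y_i)_{i\in[m]}$. If the labels come from a tope, this vector lies in $\mathcal C'$ by Lemma 5.1. If they are uniform, so is this vector. We obtain a $(4r+1)$-refuter for the topes, and Theorem 1.3 follows. ∎

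## 6 Lower Bounds: Proof of Theorem 1.5

### 6.1 Maximum Classes from Matroids

Let $M$ be a matroid of rank at most $d$ on a finite linearly ordered set $X$, with $|X|>d$. Write $S_{<x}=\{s\in S:s<x\}$. Call $x\in S$ *redundant in $S$* if it lies in the span of $S_{<x}$. The number of redundant elements is $\nu(S)=|S|-\mathrm{rank}(S)$, which is monotone under inclusion.

Every $(d+1)$-set $S$ has a last redundant element $\rho(S)$. Let $F_S$ be $-1$ at $\rho(S)$ and $+1$ on the rest of $S$. Let $\mathcal C(M)$ be the class of labelings of $X$ that contain no $F_S$. We identify a labeling with its set of positive points.

**Lemma 6.1.** *The class $\mathcal C(M)$ is maximum of dimension $d$ and contains every flat of $M$.*

*Proof.* A flat containing $S-\rho(S)$ contains $\rho(S)$, so all flats lie in the class. No $(d+1)$-set is shattered. By Fact 2.1 and the Sauer–Shelah lemma, it remains to exhibit $\Phi_d(|X|)$ members. Every set of size less than $d$ is a member.

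For a $d$-set $B$, let $t$ be its last redundant element, or $-\infty$ if there is none. Put
$$Z=B\cup\{x>t:\ x\in\mathrm{span}(B_{<x})\}.$$
For every $x$, the sets $Z_{<x}$ and $B_{<x}$ have the same span. Hence $B$ consists of the non-redundant elements of $Z$ together with its first $d-\mathrm{rank}(Z)$ redundant elements. Distinct sets $B$ therefore give distinct sets $Z$, each of size at least $d$.

We check that $Z\in\mathcal C(M)$. Otherwise there is a $(d+1)$-set $S$ with $x=\rho(S)\notin Z$ and $S-x\subseteq Z$. Then $x\in\mathrm{span}(B_{<x})$, so $x\notin Z$ forces $x<t$. Hence $S_{<x}\subseteq Z_{<x}=B_{<x}$. No element of $S$ after $x$ is redundant, while $t$ is redundant in $B$. Therefore
$$\nu(S-x)=\nu(S_{<x})\le\nu(B_{<x})<\nu(B).$$
Also $\mathrm{rank}(S-x)\le\mathrm{rank}(Z)=\mathrm{rank}(B)$. Adding the two inequalities gives $d<d$, a contradiction. ∎

**Remark 6.2.** For the linear matroid on $\mathbb F_2^d$, the class $\mathcal C(M)$ contains all parity functions, and its oracle is Gaussian elimination. The same algorithm thus learns both parities and halfspaces.

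### 6.2 Hiding the Target

In both parts, the target $c$ is a uniformly random labeling of $X=[4^{d+2}]$. We define a *real* oracle, for a class containing $c$, and an *ideal* oracle that is independent of $c$.

Suppose that $q$ is below the claimed bound, so that $q+1\le2^d$. Draw $q$ example points and a test point in advance. They are distinct except with probability $(q+1)^2/|X|\le1/16$, and we condition on their being distinct.

With the ideal oracle, the prediction at the test point is wrong with probability $1/2$. We show that the ideal run makes a query on which the two oracles differ with probability at most $1/10$. The real run then has expected error at least $\frac{15}{16}(\frac12-\frac1{10})>\frac15$. This contradicts $\epsilon=\delta=1/10$.

**Part (a).** The ideal oracle answers each $(d+1)$-set $S$ with an independent uniform labeling $Q_S$. The real oracle answers $Q_S$ unless $Q_S=c|_S$, in which case it answers $-Q_S$. The labelings that avoid all real answers form a class of VC dimension at most $d$ containing $c$. Each new query in the ideal run has $Q_S=c|_S$ with probability $2^{-d-1}$. The total is at most $q2^{-d-1}<1/10$.

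**Part (b).** Let $Z=c^{-1}(+1)$. Let $M_Z$ be the matroid whose independent sets are the sets $J$ with $|J|\le d$ and $|J\cap Z|\le d-1$. (It is a truncation of the direct sum of a uniform matroid and a free matroid.) The set $Z$ is a flat. By Lemma 6.1, $\mathcal C(M_Z)$ is a maximum class containing $c$, and we take its oracle as the real one.

The ideal oracle labels the last element of $S$ with $-1$ and the others with $+1$. Unless the first $d$ elements of $S$ all lie in $Z$, they form a basis of $M_Z$. In that case $\rho(S)$ is the last element of $S$, and the two oracles agree.

In the ideal run, the queries are determined by the noisy examples, the test point, and the learner's randomness. Conditioned on these, the values of $c$ are independent, and each is $+1$ with probability at most $1-\eta$. So each query distinguishes the oracles with probability at most $(1-\eta)^d\le e^{-\eta d}$. The total is at most $qe^{-\eta d}<1/10$.

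This completes the proof of Theorem 1.5. ∎

## 7 Conclusions and Open Problems

We showed that forbidden labelings suffice to learn any maximum class in polynomial time. In particular, noiseless halfspace learning requires neither coordinates nor convexity. Several questions remain.

- **Proper learning.** Can one find a consistent member of a maximum class with polynomially many oracle calls in the worst case? A superpolynomial lower bound is now known for the related problem of finding the sink of an acyclic unique sink orientation [USO26]. Such a bound here would, with Theorem 1.2, separate proper from improper learning unconditionally.
- **Noise for real halfspaces.** Can halfspaces in $\mathbb R^d$ be learned with random classification noise from orientation tests in polynomial time? By Theorem 1.5(b), an algorithm would have to use more than the maximum property.
- **Ample classes.** Does Theorem 1.2 extend to ample classes (see [CCMW22]), given an oracle that returns a missing labeling of any set that has one? The trees of Fact 2.1 are no longer available in that setting.

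## Appendix A: Proof of Fact 2.1

Let $\mathcal D$ be a class on $n$ points with VC dimension at most $k$ and $|\mathcal D|=\Phi_k(n)$, where $k\ge1$. For a point $x$, let $\mathcal D_x$ be the restriction of $\mathcal D$ to the other points. Let $\mathcal D^x$ be the set of labelings of the other points both of whose extensions lie in $\mathcal D$. These classes have VC dimension at most $k$ and $k-1$, respectively. By the Sauer–Shelah lemma,
$$\Phi_k(n)=|\mathcal D_x|+|\mathcal D^x|\le\Phi_k(n-1)+\Phi_{k-1}(n-1)=\Phi_k(n).$$
Both classes therefore meet their bounds. Iterating the statement for $\mathcal D_x$ shows that $\mathcal C$ is maximum.

(a) Iterate the statement for $\mathcal D^x$ over the $d$ points of $B$. Exactly one labeling $u$ of $E\setminus B$ has all of its extensions in $\mathcal C$. If $u(x)=F_{B+x}(x)$ for some $x$, then one of these extensions contains $F_{B+x}$, which is impossible. Hence $u=\tau_B$.

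(b) Iterating over the $d-1$ points of $A$ shows that $\mathcal T_A$ has $|E\setminus A|+1$ vertices. An edge of direction $x$ is a labeling of $E\setminus(A+x)$ all of whose extensions lie in $\mathcal C$. By the proof of (a), there is exactly one, namely $\tau_{A+x}$. A cycle in the hypercube uses each direction an even number of times, so $\mathcal T_A$ has no cycle. It has one more vertex than it has edges, so it is a tree.

(c) The graph $\mathcal T^*_U$ has $2^{d+2}-\Phi_d(d+2)=d+3$ vertices. An edge of direction $x$ is a labeling of $U-x$ that $\mathcal C$ does not induce. There is exactly one, namely $F_{U-x}$. As in (b), the graph has no cycle, and it has $d+2$ edges, so it is a tree. ∎
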